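# A Short Proof of the Regret Bound for Offline Imitation Learning from Multiple Baselines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BC-Max algorithm of Marinov, Agarwal and Trofin learns from $K$ baseline policies by cloning the best observed trajectory in each context. We prove its regret bound in a few lines, using only the convexity of $2^t$, Markov's inequality and a union bound. For horizon $H$, returns in $[0,B]$ and a finite policy class $\Pi$ with misspecification $\epsilon$, the regret after $n$ contexts is at most $2BH(\epsilon+\log(|\Pi|/\delta)/n)$ with probability at least $1-\delta$. In the original setting, where $B$ is a constant, this implies the original theorem and saves a factor of $H$ in its statistical term. We also show that BC-Max cannot avoid the term $BH\epsilon$, so the original statement does not extend to $B=H$. In that regime, the same proof recovers the stated rate for a trajectory-level loss.

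## 1 Introduction

A deployed decision-making system often comes with several older policies, each of which handles some inputs well. When online training is expensive and feedback arrives only at the end of an episode, a natural way to combine them is to run all of them on each training input and imitate the winner. Marinov, Agarwal and Trofin (2024) call this method BC-Max and use it to train inlining policies for compilers.

Their main result (Theorem 3.2 of their paper) assumes that returns are bounded by a constant $B$, and that some policy in $\Pi$ reproduces the winning trajectory except with probability $\epsilon$. It states that, with probability at least $1-\delta$, the output $\hat\pi$ satisfies

$$
\mathrm{Reg}(\hat\pi)\le O\!\left(\epsilon H+\frac{H^2\log(H|\Pi|/\delta)}{n}\right). \tag{1}
$$

Their proof estimates the imitation loss of every policy with Bernstein's inequality, and then converts loss to regret by summing compounding errors over time steps.

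This note shows that there is no need to estimate any policy's loss. We directly bound the probability that a given policy is selected, in terms of its regret. Our contributions are as follows:

- A short, self-contained proof of (1) for the same algorithm under the same assumption. It invokes no concentration theorem, variance bound or decomposition of the regret over time. It gives explicit constants and replaces $H^2\log(H|\Pi|/\delta)$ by $H\log(|\Pi|/\delta)$.
- An example showing that our approximation term is tight. In particular, (1) is false for BC-Max if rewards are bounded only per step, so that $B$ may equal $H$.
- A change of loss under which the same proof gives (1) for $B=H$ as well.

## 2 Setting and Related Work

We first recall the model of Marinov et al. (2024), and then identify the earlier ideas on which the proof draws.

### 2.1 Problem setting

**Contextual MDP setting.** An episode starts at a context $s_1=x\sim D$ and lasts $H$ steps. Transitions and rewards are deterministic and may depend on $x$. Each trajectory $\tau=(s_h,a_h)_{h=1}^H$ has a return $r(\tau)\in[0,B]$, where $B>0$. We write $\tau_\pi(x)$ for a rollout of the policy $\pi$ from $x$, and $V_\pi(x)$ for its expected return. The original paper takes $B$ to be a constant, and we keep it visible in all our bounds.

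**Goal.** Given baselines $\pi_1,\dots,\pi_K$, which may be randomized, the learner wants a policy with small regret

$$
\mathrm{Reg}(\pi)=\mathbb E_{x\sim D}\Big[\max_{i\in[K]}V_{\pi_i}(x)-V_\pi(x)\Big].
$$

**Learning setup.** The learner sees $n$ independent contexts. For each one, it sees a rollout of every baseline together with its return. It must choose from a finite class $\Pi$ of maps from states to actions. Randomized classes are covered after the main proof. Logarithms are natural unless a base is shown.

### 2.2 Related work

**The original analysis.** The only earlier proof of (1) that we know is that of Marinov et al. (2024). It bounds the second moment of the loss and applies a two-sided Bernstein inequality uniformly over $\Pi$. It then removes a square root by the AM–GM inequality and combines the estimates for $\hat\pi$ and for a population minimizer. It finishes with a compounding-error bound in the style of Ross and Bagnell (2010). Of these steps, we retain only a union bound over $\Pi$.

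**Behavior cloning and the horizon.** Foster, Block and Misra (2024) obtain sharp horizon dependence for log-loss cloning by comparing whole trajectories. We borrow that viewpoint, but do not need their likelihood and Hellinger-distance arguments. Rohatgi et al. (2025) show that objectives which sum per-step losses must amplify misspecification by $\Omega(H)$, while a trajectory-level estimator avoids this. Theorems 3.3 and 4.1 below are elementary instances of that separation.

**Exponential moments for empirical risk minimization.** Showing that each bad hypothesis is unlikely to be selected is the Occam argument of Blumer et al. (1987). The closest precedent for our proof is Mehta and Williamson (2014), who apply Markov's inequality to the exponentiated loss difference between a hypothesis and a comparator; see also van Erven et al. (2015). To bound that exponential moment, Mehta and Williamson assume stochastic mixability and solve a moment problem. Here it suffices to bound an exponential by its chord, as in Hoeffding (1963) and Littlestone and Warmuth (1994). These tools are classical, and our contribution is the short route they give to (1).

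## 3 Algorithm and Regret Bound

This section states BC-Max and proves its guarantee.

**Algorithm.** Given a context $x$, let $\tau^*=(s_h,a_h)_{h=1}^H$ be the baseline rollout with the largest return, with ties broken by a fixed rule. The loss of $\pi$ on the sample $(x,\tau^*)$ is the fraction of actions it gets wrong:

$$
\ell(\pi)=\frac1H\sum_{h=1}^H\mathbf 1\big(\pi(s_h)\ne a_h\big).
$$

We write $\ell_j$ for the loss on the $j$-th training sample, so $\ell_1,\dots,\ell_n$ are independent copies of $\ell$. The factor $1/H$ does not affect the minimizers.

> **Algorithm 1: BC-Max** (Marinov et al., 2024)
>
> 1. For each $j\in[n]$, draw $x_j\sim D$, run all $K$ baselines on $x_j$, and keep the best trajectory.
> 2. Return any $\hat\pi\in\arg\min_{\pi\in\Pi}\sum_{j=1}^n\ell_j(\pi)$.

**Performance guarantee for BC-Max.** We use the original approximate realizability assumption. The probability in it is over the context and any randomness in the rollouts.

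**Assumption 3.1.** Some $\pi^*\in\Pi$ satisfies $\mathbb P(\tau_{\pi^*}(x)\ne\tau^*)\le\epsilon$.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$
\mathrm{Reg}(\hat\pi)\le 2BH\left(\epsilon+\frac{\log(|\Pi|/\delta)}{n}\right). \tag{2}
$$

*In particular, (1) holds when $B$ is a constant.*

*Proof.* Transitions are deterministic, so a policy that copies every action of $\tau^*$ retraces it. Thus $\ell(\pi)=0$ if $\tau_\pi(x)=\tau^*$, and $1/H\le\ell(\pi)\le1$ otherwise. Since $\tau^*$ earns at least as much as each baseline rollout, and returns lie in $[0,B]$,

$$
\mathbb E\,\ell(\pi^*)\le\epsilon,
\qquad
\mathrm{Reg}(\pi)\le\mathbb E\big[r(\tau^*)-r(\tau_\pi(x))\big]\le BH\,\mathbb E\,\ell(\pi). \tag{3}
$$

For $u,v\in[0,1]$, convexity gives $2^u\le1+u$ and $2^{-v}\le1-v/2$. Multiplying,

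$$
2^{u-v}\le 1+u-v/2. \tag{4}
$$

A fixed policy $\pi$ can be returned only if $\prod_{j}2^{\ell_j(\pi^*)-\ell_j(\pi)}\ge1$. By Markov's inequality and independence, followed by (4) and (3),

$$
\mathbb P(\hat\pi=\pi)
\le\Big(\mathbb E\,2^{\ell(\pi^*)-\ell(\pi)}\Big)^n
\le\Big(1+\epsilon-\frac{\mathrm{Reg}(\pi)}{2BH}\Big)^n
\le\exp\Big(n\epsilon-\frac{n\,\mathrm{Reg}(\pi)}{2BH}\Big). \tag{5}
$$

If $\mathrm{Reg}(\pi)$ exceeds the bound in (2), this is less than $\delta/|\Pi|$. Summing over all such $\pi$ proves the theorem. $\square$

The saving comes from the unequal coefficients in (4). The theorem tolerates a constant factor in front of $\epsilon$, so the comparator's mistakes can be charged at twice the rate of the candidate's. With this slack a linear bound on the exponential suffices, and no variance or square root appears.

**Randomized policy classes.** If $\Pi$ contains randomized policies, read each $\pi(s_h)$ in the loss as an independent draw from $\pi(\cdot\mid s_h)$, and let $\tau_\pi(x)$ be a fresh rollout. Given $(x,\tau^*)$, the events $\ell(\pi)=0$ and $\tau_\pi(x)=\tau^*$ both have probability $\prod_h\pi(a_h\mid s_h)$. Hence

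$$
\mathbb E\,\ell(\pi)\le\mathbb P(\tau_\pi(x)\ne\tau^*)\le H\,\mathbb E\,\ell(\pi).
$$

This gives (3), and the rest of the proof is unchanged.

**A trajectory-level loss.** The horizon enters (2) only because a wrong trajectory may have loss as small as $1/H$. Charging one unit for every wrong trajectory removes this factor and requires no further data.

**Theorem 3.3.** *Let Assumption 3.1 hold, let $\delta\in(0,1)$, and let $\tilde\pi$ minimize $\sum_j\mathbf 1(\ell_j(\pi)>0)$ over $\Pi$. With probability at least $1-\delta$,*

$$
\mathrm{Reg}(\tilde\pi)\le 2B\left(\epsilon+\frac{\log(|\Pi|/\delta)}{n}\right).
$$

*In particular, $\tilde\pi$ satisfies (1) with an absolute constant whenever $B\le H$.*

*Proof.* The loss $\tilde\ell(\pi)=\mathbf 1(\ell(\pi)>0)$ lies in $[0,1]$ and has mean $\mathbb P(\tau_\pi(x)\ne\tau^*)$. It therefore satisfies (3) with $B$ in place of $BH$. Apply (5) and the union bound with this replacement. $\square$

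## 4 Lower bounds

We now show that the short proof gives the correct approximation term, and that the bound on returns in (1) matters. Nothing in this section is needed for the results above.

**Necessity of the factor $BH$.** BC-Max may prefer a policy that often makes one fatal mistake to a policy that rarely makes $H$ mistakes. Fix $c\in(0,1)$ and $0<\epsilon\le1/(H+1)$, and consider the following instance.

- There are three contexts $1,2,3$, with probabilities $\epsilon$, $cH\epsilon$ and $1-\epsilon-cH\epsilon$.
- The states are the pairs $(x,h)$ with $h\in[H]$, together with an absorbing state that pays nothing. Context $x$ is identified with $(x,1)$.
- At $(x,h)$, action $0$ pays $B/H$ and moves to $(x,h+1)$, or ends the episode if $h=H$. Action $1$ pays nothing and moves to the absorbing state.
- The single baseline always plays $0$, and so earns $B$.
- The class is $\Pi=\{\pi^*,\pi'\}$. The policy $\pi^*$ plays $1$ exactly at $(1,1),\dots,(1,H)$. The policy $\pi'$ plays $1$ exactly at $(2,1)$.

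**Theorem 4.1.** *This instance satisfies Assumption 3.1. As $n\to\infty$, with probability tending to one, Algorithm 1 returns a policy with regret $cBH\epsilon$.*

*Proof.* The policy $\pi^*$ leaves the baseline trajectory only in context $1$, so the assumption holds. The policy $\pi'$ earns $0$ in context $2$ and $B$ elsewhere, so its regret is $cBH\epsilon$.

Let $N_x$ count the occurrences of context $x$ in the sample. On the recorded trajectories, $\pi^*$ makes $HN_1$ mistakes and $\pi'$ makes $N_2$. By the law of large numbers, $(HN_1-N_2)/n\to(1-c)H\epsilon>0$. Hence $\hat\pi=\pi'$ with probability tending to one. $\square$

**Necessity of a constant bound on returns.** Take $H\ge2$, $B=H$, $c=1/2$ and $\epsilon=1/H^2$. Every per-step reward then lies in $[0,1]$, and BC-Max has regret $1/2$ with probability tending to one. For fixed $\delta$, the right side of (1) tends to $O(1/H)$. So no absolute constant makes (1) true for BC-Max under this normalization.

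This normalization is relevant because the last step of the original proof charges a mistake by the number of remaining steps, as if each reward lay in $[0,1]$. That proof first bounds the comparator's expected number of mistakes by $\epsilon H$, but substitutes $\epsilon$ in its Equation (3). With the factor restored, it gives $O(H^2\epsilon+H^2\log(2|\Pi|/\delta)/n)$. Theorem 3.2 with $B=H$ implies this corrected bound.

**Tightness of the leading constant.** The base $2$ was chosen for convenience. For any $\eta>0$, the same two chords give

$$
(1+\eta)^{u-v}\le1+\eta u-\frac{\eta v}{1+\eta},\qquad u,v\in[0,1].
$$

Using this in (5) shows that, with probability at least $1-\delta$,

$$
\mathrm{Reg}(\hat\pi)\le(1+\eta)BH\left(\epsilon+\frac{\log(|\Pi|/\delta)}{\eta n}\right).
$$

Taking $\eta$ near $0$ here and $c$ near $1$ in Theorem 4.1 shows that, for $\epsilon\le1/(H+1)$, the worst-case large-sample regret of BC-Max is exactly $BH\epsilon$.

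**Relation to the original lower bound.** Marinov et al. (2024) also state a lower bound of $\min\{H,H^2\log_2|\Pi|/n\}$, adapted from Rajaraman et al. (2020). It concerns returns of order $H$, so it does not conflict with Theorem 3.2. It cannot hold in that form for realizable classes and large $H$, by Theorem 3.3 with $\epsilon=0$ or by the earlier bound of Foster et al. (2024). The underlying $\Omega(SH^2/n)$ bound of Rajaraman et al. concerns time-dependent policies on $S$ states, for which $\log|\Pi|$ grows like $SH$ rather than $S$.

## References

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Occam's razor. *Information Processing Letters*, 24(6), 1987.

Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024. arXiv:2407.15007.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

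Littlestone, N. and Warmuth, M. K. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

Marinov, T. V., Agarwal, A., and Trofin, M. Offline imitation learning from multiple baselines with applications to compiler optimization. arXiv:2403.19462, 2024.

Mehta, N. A. and Williamson, R. C. From stochastic mixability to fast rates. *NeurIPS*, 2014. arXiv:1406.3781.

Rajaraman, N., Yang, L. F., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. J. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.

Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.

van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D., and Williamson, R. C. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015. arXiv:1507.02592.
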